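\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hm}{H_{\mathrm{m}}}
\newcommand{\Iacc}{I_{\mathrm{acc}}}

\begin{document}
\title{The quantum memory cost of partial decode-forward for a class of pure-state relay channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sliding-window decoder for a quantum relay channel keeps channel outputs in quantum memory until the Relay's help arrives. We ask how much of this memory is necessary. We study channels in which the Destination receives pure states and the Relay, depending on its own input, either hears the Source's symbol perfectly or hears nothing. Partial decode-forward achieves the capacity of these channels. When the cut around the Destination is the bottleneck, we give a single-letter formula for the number of qubits, per unit of Relay latency, needed to reach that capacity. When the Source's alphabet is binary, we also give a single-letter formula for the capacity with memory sublinear in the latency. For binary signals and a separate Relay link both formulas have closed forms, and a Destination with sublinear memory can lose almost all of the relaying gain. The second formula rests on a new pair of entropy inequalities that replace arbitrary quantum side information by one classical variable.
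\end{abstract}

\section{Introduction}

Suppose that a Relay needs $d$ time slots to react to what it hears. A signal from the Source then reaches the Destination $d$ slots before any comment that the Relay can make on it. A classical Destination writes the signal down and waits, and the delay has no effect on capacity. A Destination that receives quantum states must either keep them coherent while it waits, or measure them before it knows which measurement it will want.

Partial decode-forward was introduced for classical channels by Cover and El Gamal \cite{CE79}, and El Gamal and Aref showed that it is optimal when the Relay's output is a function of the channel inputs \cite{EA82}. Savov, Wilde and Vu carried the strategy over to classical-quantum channels by means of a ``sliding-window'' measurement, which acts jointly on a block and on the later block that carries the Relay's help \cite{SWV12}. Ding \emph{et al.} obtained finite-blocklength results with a single measurement on all blocks \cite{DGHW18}, and Pereg treated channels with quantum inputs \cite{P24}. In these works the Destination's storage is free. With latency $d$, a sliding window holds on the order of $d$ quantum systems at all times. Is this a feature of the known decoders, or does every good decoder need it?

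We answer the question for a class of channels, with pure states at the Destination and noiseless reception at the Relay, that includes full-duplex and half-duplex Relays. We allow the Destination $Qd+o(d)$ qubits and unlimited classical memory. Even $Q=0$ permits collective measurements on long blocks, so it suffices for the Holevo capacity of a point-to-point channel. Any loss at $Q=0$ is therefore a cost of relaying. Theorem~\ref{thm:cost} gives the least $Q$ that achieves capacity when the cut around the Destination is the bottleneck. Theorem~\ref{thm:zero} gives the capacity at $Q=0$ when the Source's alphabet is binary. Both converses apply to all codes and all Relay strategies.

The closest earlier results on storage concern a fixed ensemble. Ballester, Wehner and Winter studied one-shot state discrimination when a hint arrives after a memory bound has been imposed \cite{BWW08}. Barnum \emph{et al.} showed that free classical storage does not help in the blind compression of an irreducible pure-state source \cite{BHJW01}. Hayden, Jozsa and Winter found the trade-off between bits and qubits when the compressor knows the state \cite{HJW02}, and our expression for the memory has the same form as their qubit rate. In our problem the Source chooses its codewords freely and the Relay chooses its hints freely. The other letters of a codeword then act as quantum side information of unbounded dimension. This is a familiar obstacle to single-letter converses, for example for broadcast channels \cite{YHD11} and for information combining \cite{HR18}. We remove it with a recovery map \cite{JRSWW18} in the first theorem, and with a new property of the Nussbaum--Szko{\l}a distributions \cite{NS09} in the second.

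Section~\ref{sec:results} contains the results and Section~\ref{sec:prelim} the definitions and tools. Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converses, and Section~\ref{sec:disc} describes what remains open.

\section{Results}\label{sec:results}

The Source and the Relay have finite input alphabets $\mathcal X$ and $\mathcal X_1$. The Relay \emph{listens} when its input lies in a fixed set $\mathcal L\subseteq\mathcal X_1$, and is \emph{deaf} otherwise. We consider relay channels in the sense of \cite{SWV12} of the form
\begin{equation}\label{eq:channel}
\rho^{B_1B}_{x,x_1}=\proj{z}^{B_1}\otimes\psi^B_{x,x_1},
\qquad
z=\begin{cases}x,&x_1\in\mathcal L,\\ \bot,&x_1\notin\mathcal L,\end{cases}
\end{equation}
where the $\psi_{x,x_1}$ are arbitrary pure states of a finite-dimensional system $B$. We write $Z$ for the Relay's output.

Let $C(Q)$ be the capacity when the Destination has $Q$ qubits per unit of latency (Definition~\ref{def:code}). For $Q\ge\log\dim B$ it equals
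\begin{equation}\label{eq:C}
C\equiv\max_{p(x,x_1)}\min\{H(B),\,H(ZB|X_1)\}.
\end{equation}
This is both the partial decode-forward rate of \cite{SWV12} with $U=Z$ and the cut-set bound \cite{DGHW18}. Our proofs recover this fact along the way.

Call a finitely supported distribution $p(v,x,x_1)$ \emph{admissible} if $V$ determines $X_1$, and $V$ also determines $X$ whenever $X_1\notin\mathcal L$. Single-letter quantities refer to the state
\[
\theta^{VXX_1B}\equiv\sum_{v,x,x_1}p(v,x,x_1)\,\proj{v,x,x_1}\otimes\psi_{x,x_1}.
\]

\begin{theorem}[Memory cost of capacity]\label{thm:cost}
Consider a channel of the form \eqref{eq:channel} whose bottleneck is the cut around the Destination, in the sense that
\begin{equation}\label{eq:bottleneck}
C<\max_{p(x,x_1)}H(ZB|X_1).
\end{equation}
Then $C(Q)=C$ if and only if $Q\ge Q^*$, where
\begin{equation}\label{eq:Qstar}
Q^*\equiv\min\big\{H(B|V)\;:\;p\text{ admissible},\ H(B)=C,\ H(X|VB)\ge I(X_1;B)\big\}.
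\end{equation}
\end{theorem}

Suppose that \eqref{eq:bottleneck} holds and that, for each $x_1$, different symbols $x$ give different states. If $H(B|V)=0$, then $V$ determines $X$, and the constraints force $I(X_1;B)=0$ and $C=H(B|X_1)$. This rate is achievable with a constant Relay input. For such channels, \emph{if the Relay raises the capacity at all, then achieving capacity takes a quantum memory that grows linearly with the latency.}

For the next theorem, let $\Iacc(X;B|V)$ be the largest value of $I(X;Y|V)$, where $Y$ is the outcome of a measurement on $B$ that may depend on $V$.

\begin{theorem}[Capacity with sublinear memory]\label{thm:zero}
For every channel of the form \eqref{eq:channel} with $|\mathcal X|=2$, and every $Q\ge0$,
\begin{equation}\label{eq:zero}
C(Q)\le\max_{p\text{ admissible}}\min\big\{I(V;B|X_1)+H(X|V),\ \ I(V;B)+\Iacc(X;B|V)+Q\big\}.
\end{equation}
Equality holds for $Q=0$.
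\end{theorem}

Both formulas can be evaluated for binary signals, such as phase-shift-keyed coherent states, with a separate Relay link. Let $h$ be the binary entropy and define the increasing function
\[
\phi(r)\equiv h\Big(\tfrac{1-\sqrt{1-r^2}}2\Big),\qquad 0\le r\le1.
\]

\begin{corollary}\label{cor:binary}
Let $\mathcal X=\{0,1\}$, $\mathcal L=\mathcal X_1$ and $\psi_{x,x_1}=\psi_x\otimes\xi_{x_1}$, where $|\langle\psi_0|\psi_1\rangle|=c\in(0,1)$ and the pure-state link $x_1\mapsto\xi_{x_1}$ has Holevo capacity $R_0$. Put $s=\sqrt{1-c^2}$, $\chi=\phi(s)$ and $g(r)=\phi(r)-\phi(sr)$, so that $C=\min\{1,\chi+R_0\}$.
\begin{enumerate}
\item If $R_0<1-\chi$, then $Q^*=\phi(sr)$, where $r$ solves $g(r)=R_0$.
\item For every $R_0$, we have $C(0)=\chi+g(r)$, where $r$ solves $\phi(cr)=\min\{R_0,\phi(c)\}$.
\item If $R_0=1-\chi$, then the fraction $(C(0)-\chi)/(C-\chi)$ of the relaying gain that survives at $Q=0$ tends to zero as $c\to0$.
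\end{enumerate}
\end{corollary}

For example, take $c^2=1/2$ and $R_0=1/4$. Direct transmission gives $\chi\approx0.601$ bits per use, and the Relay raises this to $C\approx0.851$. Reaching $C$ takes $Q^*\approx0.360$ qubits per unit of latency. With sublinear memory the capacity is $C(0)\approx0.779$.

Our upper bounds on $C(Q)$ remain valid if a listening Relay receives an arbitrary quantum state in place of $x$. That state is in product with the pure state of $B$, so the Relay of \eqref{eq:channel} can prepare it for itself. The resulting randomized strategy is a mixture of deterministic ones.

One code construction serves for both theorems. The Destination decodes a layer $V$ of the codeword as soon as the block arrives. It then either compresses the block to $H(B|V)$ qubits per letter or measures it letter by letter, and it finishes decoding when a hash arrives from the Relay.

\section{Preliminaries}\label{sec:prelim}

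\subsubsection{Quantum systems}
Entropies are in bits, and standard facts about them can be found in \cite{W17}. Put $\Hm(X|VB)\equiv H(X|V)-\Iacc(X;B|V)$, the least uncertainty about $X$ that a measurement can leave. Since the outputs are pure and $V$ determines $X_1$,
\begin{align}
H(B|V)&=I(X;B|V)=H(X|V)-H(X|VB),\label{eq:id0}\\
I(V;B|X_1)+H(X|V)&=H(B|X_1)+H(X|VB),\label{eq:id1}\\
I(V;B)+\Iacc(X;B|V)&=H(B)+H(X|VB)-\Hm(X|VB).\label{eq:id2}
\end{align}
For two pure states with overlap $c$ and priors $p_0,p_1$, and with $r=2\sqrt{p_0p_1}$,
\begin{equation}\label{eq:binary}
H(X)=\phi(r),\qquad H(B)=\phi\big(r\sqrt{1-c^2}\big),\qquad \Hm(X|B)=\phi(cr).
\end{equation}
The last formula is Levitin's \cite{L95}.

The quantities conditioned on $V$ in our theorems are averages of continuous functions of $x_1$ and $p(x|v)$. By Carath\'eodory's theorem, $|\mathcal X|+3$ values of $V$ for each $x_1$ suffice to preserve them together with $p(x,x_1)$. We may therefore let $p$ range over a compact set.

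\medskip
\subsubsection{Codes with latency and memory}

\begin{definition}\label{def:code}
An $(N,R,d,q,\epsilon)$ code sends a message $M$, uniform on a set of size at least $2^{NR}$, in $N$ channel uses.
\begin{itemize}
\item The Source sends a codeword $x^N(M)$.
\item The Relay's input at time $t$ is a function of $Z^{t-d}=(Z_1,\dots,Z_{t-d})$.
\item The Destination keeps a classical record and a register of $q$ qubits. At time $t$ it applies an instrument with finitely many outcomes, chosen according to the record, to the register and $B_t$. The instrument returns a $q$-qubit register, and its outcome is appended to the record.
\item A function of the final record equals $M$ with probability at least $1-\epsilon$.
\end{itemize}
$C(Q)$ is the largest $R$ such that, for all $\epsilon,\delta>0$ and all sufficiently large $d$, there is an $(N,R-\delta,d,q,\epsilon)$ code for some $N$ and some $q\le d(Q+\delta)$.
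\end{definition}

\subsubsection{Quantum decoding}
We use three standard facts \cite{W17}. First, let $(G^n,F^n)$ be i.i.d.\ inputs to a classical-quantum channel with output $B$, and let $\tilde F^n$ be a copy of $F^n$ that is conditionally independent given $G^n$. For each $\delta>0$ there are operators $0\le P_{g^n,f^n}\le I$ such that, for large $n$,
\begin{equation}\label{eq:test}
\EE\Tr[P_{G^n,F^n}\,\rho_{G^n,F^n}]=1-o(1),\qquad
\EE\Tr[P_{G^n,\tilde F^n}\,\rho_{G^n,F^n}]\le2^{-n[I(F;B|G)-\delta]}.
\end{equation}
Second, the square-root measurement built from operators $0\le P_m\le I$ fails to return $m$ on a state $\rho$ with probability at most \cite{HN03}
\begin{equation}\label{eq:HN}
2\Tr[(I-P_m)\rho]+4\sum_{m'\ne m}\Tr[P_{m'}\rho].
\end{equation}
Third, if $0\le\Lambda\le I$ and $\Tr[\Lambda\rho]\ge1-\epsilon$, then $\|\sqrt\Lambda\rho\sqrt\Lambda-\rho\|_1\le2\sqrt\epsilon$ (gentle measurement).

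\medskip
\subsubsection{Removing quantum side information}
The two lemmas behind the converses concern states
\begin{equation}\label{eq:side}
\sum_x\proj{x}^X\otimes\rho_x^E\otimes\psi_x^B,\qquad \rho_x\ge0,\quad \sum_x\Tr\rho_x=1,
\end{equation}
where the $\psi_x$ are pure and $E$ has any finite dimension. The first lemma shows that an instrument which loses little information leaves a record that is not too informative, even when combined with a fresh copy of $B$. Define
\[
\omega(\Delta)\equiv2\sqrt\Delta\log|\mathcal X|+(1+\sqrt\Delta)\,h\Big(\tfrac{\sqrt\Delta}{1+\sqrt\Delta}\Big).
\]
This function is continuous, increasing and concave, and $\omega(0)=0$.

\begin{lemma}\label{lem:fresh}
Apply to \eqref{eq:side} a channel $\mathcal M$ from $EB$ to $KS$, with $K$ classical, and put $\Delta=H(X|KS)-H(X|EB)$. Let $\tilde B$ be a further system prepared in the state $\psi_X$. Then
\[
H(X|K\tilde B)\ge H(X|KS)-\omega(\Delta).
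\]
\end{lemma}

\begin{IEEEproof}
We may assume $\Delta\le1$, since otherwise $\omega(\Delta)\ge\log|\mathcal X|$. Let $p_x=\Tr\rho_x$, let $\sigma_x$ be the state of $EB$ given $x$, and let $\sigma=\sum_xp_x\sigma_x$. By \cite[Remark~2.2]{JRSWW18} there is one channel $\mathcal R$ such that, for every $x$ with $p_x>0$,
\[
D(\sigma_x\|\sigma)-D(\mathcal M\sigma_x\|\mathcal M\sigma)\ge-\log F_x^2,
\qquad F_x\equiv\big\|\sqrt{\sigma_x}\sqrt{\mathcal R\mathcal M\sigma_x}\big\|_1 .
\]
The left side averages to $\Delta$, so $\sum_xp_xF_x^2\ge2^{-\Delta}\ge1-\Delta$.

Apply $\mathcal R$ to $KS$ while keeping a copy of $K$. Let $\hat B$ be the $B$ part of the output, and let $\hat\rho_{x,k}$ be its state given $X=x$ and $K=k$. Fidelity does not decrease under partial trace, so $\EE\langle\psi_X|\hat\rho_{X,K}|\psi_X\rangle\ge1-\Delta$. Half the trace distance between the states of $XK\hat B$ and $XK\tilde B$ is therefore at most
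\[
\EE\sqrt{1-\langle\psi_X|\hat\rho_{X,K}|\psi_X\rangle}\le\sqrt\Delta .
\]
The continuity bound for conditional entropy \cite{W16} now gives $|H(X|K\hat B)-H(X|K\tilde B)|\le\omega(\Delta)$. Finally, $H(X|K\hat B)\ge H(X|KS)$ by data processing.
\end{IEEEproof}

For the second lemma let $\mathcal X=\{0,1\}$. Choose complete orthonormal eigenbases and write
\[
\rho_0=\sum_ia_i\proj{\mathsf a_i},\qquad\rho_1=\sum_jb_j\proj{\mathsf b_j},\qquad o_{ij}=|\langle\mathsf a_i|\mathsf b_j\rangle|^2 .
\]
Following Nussbaum and Szko{\l}a \cite{NS09}, define a classical variable $W$ by
\begin{equation}\label{eq:NS}
\Pr\{X=0,W=(i,j)\}=o_{ij}a_i,\qquad\Pr\{X=1,W=(i,j)\}=o_{ij}b_j .
\end{equation}
The matrix $(o_{ij})$ is doubly stochastic, so $X$ keeps its distribution. The system $B$ remains in the state $\psi_X$.

\begin{lemma}\label{lem:NS}
For a state \eqref{eq:side} with binary $X$:
\begin{enumerate}
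\item[(a)] $H(X|EB)\le H(X|WB)$;
\item[(b)] $H(X|K)\ge\Hm(X|WB)$ for the outcome $K$ of any joint measurement on $EB$.
\end{enumerate}
\end{lemma}

Thus $W$ is no better than $E$ for a receiver who keeps its quantum systems, and no worse than $E$ for a receiver who must measure them. The two comparisons run in opposite directions, which is what the converse needs. The proof is in Appendix~\ref{app:NS}.

\section{Achievability proof}\label{sec:ach}

Fix an admissible $p$. The Destination works in one of two modes. In the \emph{storing} mode we put $B'=B$. In the \emph{measuring} mode, $B'$ is the outcome of a fixed measurement on $B$ that depends on $V$. We show that the rate
\begin{equation}\label{eq:achrate}
I(V;B|X_1)+\min\big\{H(X|V),\ I(X_1;B)+I(X;B'|V)\big\}
\end{equation}
is achievable, with $Q=H(B|V)$ in the storing mode and with $Q=0$ in the measuring mode. The scheme combines superposition coding with the cooperative binning of Kolte, \"Ozg\"ur and Permuter \cite{KOP15}.

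Fix an integer $k\ge2$. We use $k^2$ blocks of length $n=\lceil d/k\rceil$, and we let $d\to\infty$ before $k\to\infty$. Choose rates
\begin{equation}\label{eq:rates}
R_\ell<I(X_1;B),\qquad R_m<I(V;B|X_1),\qquad R_u<\min\{H(X|V),\ R_\ell+I(X;B'|V)\}.
\end{equation}
A rate whose upper bound is zero is set to zero, and its decoding step is omitted. Below, $\delta>0$ is smaller than the gaps in \eqref{eq:rates}.

\medskip
\textbf{Codebook construction}. Independently for each block $j$, draw:
\begin{itemize}
\item $2^{nR_\ell}$ independent sequences $x_1^n(\ell)$ from $\prod_ip(x_{1i})$;
\item for each $\ell$, $2^{nR_m}$ independent sequences $v^n(\ell,m)$ from $\prod_ip(v_i|x_{1i}(\ell))$;
\item for each $(\ell,m)$, $2^{nR_u}$ independent sequences $x^n(\ell,m,u)$ from $\prod_ip(x_i|v_i(\ell,m))$;
\item a uniformly random function $f_j$ from $(\mathcal X\cup\{\bot\})^n$ to $[1:2^{nR_\ell}]$.
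\end{itemize}

\medskip
\textbf{Transmission}. In block $j$ the Source sends $x^n(\ell_j,m_j,u_j)$ and the Relay sends $x_1^n(\ell_j)$. The pair $(m_j,u_j)$ is new data, except that $u_j=1$ in the last $k+1$ blocks. We set $\ell_j=1$ for $j\le k+1$, and
\[
\ell_{j+k+1}=f_j\big(z^n_{(j)}\big),
\]
where $z^n_{(j)}$ is the Relay's output in block $j$. Since $kn\ge d$, the Relay has this index in time. The Source can compute it as well.

\medskip
\textbf{Decoding at the Destination}. Block $j$ is processed in four steps. The first three take place as soon as the block ends.
\begin{enumerate}
\item Decode $\ell_j$, using as Kraus operators the square roots of the elements of a square-root measurement.
\item Decode $m_j$ in the same way, given $\ell_j$. This identifies $v^n$.
\item In the storing mode, project onto the conditionally typical subspace of $v^n$, which has dimension at most $2^{n[H(B|V)+\delta]}$, and keep the result. If the projection fails, keep a fixed state. In the measuring mode, measure each letter according to $v_i$ and record the outcome.
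\item When $\ell_{j+k+1}$ has been decoded, list the indices $u$ whose codewords would have produced this hash. Apply to $B'^n$ the square-root measurement for the codewords on the list. This step is omitted in the last $k+1$ blocks.
\end{enumerate}
At any time the Destination holds at most one unprocessed block and, in the storing mode, at most $k+1$ compressed blocks. As $d\to\infty$, the ratio $q/d$ is therefore at most
\[
(1+1/k)\,[H(B|V)+\delta]+(\log\dim B)/k+o(1),
\]
and the first term is absent in the measuring mode.

\medskip
\textbf{Error analysis}. We first analyze each step on the undisturbed state and with the correct earlier indices, averaging over the code. The index $\ell_j$ is independent of the codebook and the hash function of block $j$. The measurements in steps 1 and 2 do not depend on the deeper layers of that codebook, so those layers average out. By \eqref{eq:test}, \eqref{eq:HN} and the first two conditions in \eqref{eq:rates}, both steps have vanishing error. The projection in step 3 succeeds with probability tending to one.

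For step 4, note that $v^n$ and $z^n$ together determine $x^n$, because $p$ is admissible. A wrong index $u'$ thus gives the same $z^n$ as $u_j$ only if it has the same codeword. The probability that this happens for some $u'$ is at most
\[
\Pr\big\{p(X^n|V^n)>2^{-n[H(X|V)-\delta]}\big\}+2^{n[R_u-H(X|V)+\delta]}=o(1).
\]
For any codebook in which it does not happen, each wrong index is listed with probability $2^{-nR_\ell}$ over the choice of $f_j$. By \eqref{eq:test} and \eqref{eq:HN}, step 4 fails with probability at most
\[
o(1)+4\cdot2^{n[R_u-R_\ell-I(X;B'|V)+\delta]}=o(1).
\]

By gentle measurement and the triangle inequality, the four steps also succeed with probability $1-o(1)$ when performed in sequence. Different blocks occupy different systems, and the only information passed between them is the outcome of step 1. A union bound over the $k^2$ blocks shows that the total error vanishes, so a good deterministic code exists. Letting $k\to\infty$ and $\delta\to0$ proves \eqref{eq:achrate}.

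In the measuring mode, \eqref{eq:achrate} gives the right side of \eqref{eq:zero} at $Q=0$. In the storing mode, \eqref{eq:id0} and \eqref{eq:id1} turn it into
\[
\min\{H(B|X_1)+H(X|VB),\ H(B)\},
\]
which equals $C$ under the constraints in \eqref{eq:Qstar}. Finally, take $V=X_1$ when the Relay listens and $V=(X,X_1)$ when it is deaf. Then $H(X|VB)=H(Z|X_1B)$, so the rate \eqref{eq:C} is achievable with $Q=\log\dim B$. \hfill$\blacksquare$

\section{Converse proof}\label{sec:conv}

Fix any $(N,R,d,q,\epsilon)$ code. Divide time into frames of $d$ uses, the last one possibly shorter, and let frame $j$ end at time $t_j$, with $t_0=0$. All of $X_t$, $X_{1t}$ and $Z_t$ are functions of $M$. Because of the latency, the Relay's inputs in frame $j$ are functions of $Z^{t_{j-1}}$.

Let $B_{(j)}$ denote the Destination's outputs in frame $j$, and let $K_j$ and $S_j$ be its record and register at time $t_j$. The final register plays no part in the decision, so we discard it. Put
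\[
A_j\equiv K_{j-1}S_{j-1}B_{(j)}.
\]
The Destination's actions during frame $j$ form a channel from $A_j$ to $K_jS_j$. For $t$ in frame $j$ define
\[
e_t=H(Z_t|Z^{t-1}A_j),\qquad e_t'=H(Z_t|Z^{t-1}K_jS_j),\qquad e_t''=H(Z_t|Z^{t-1}K_j),
\]
and let $e\le e'\le e''$ be their averages over $t$. Let $T$ be uniform on $[1:N]$ and let $\bar p$ be the distribution of $(X_T,X_{1T})$. Let $NR'$ be the mutual information between $M$ and the final record. Fano's inequality gives $R'\ge(1-\epsilon)R-h(\epsilon)$ for $\epsilon\le1/2$.

\begin{lemma}\label{lem:three}
With $H(B|X_1)$ and $H(B)$ evaluated at $\bar p$,
\begin{align}
R'&\le H(B|X_1)+e,\label{eq:c1}\\
R'&\le H(B)-(e'-e),\label{eq:c2}\\
e''-e'&\le q/d.\label{eq:c3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Sums over $t$ run over frame $j$. By data processing and the chain rule,
\begin{align*}
I(M;Z^{t_j}K_jS_j)&\le I(M;Z^{t_j}A_j)\\
&=I(M;Z^{t_{j-1}}K_{j-1}S_{j-1})+I(M;B_{(j)}|Z^{t_{j-1}}K_{j-1}S_{j-1})+\sum_te_t .
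\end{align*}
Given $M$, the state of $B_{(j)}$ is pure. The middle term is therefore $H(B_{(j)}|Z^{t_{j-1}}K_{j-1}S_{j-1})$, which is at most $\sum_tH(B_t|X_{1t})$ by strong subadditivity. Summing over frames and using concavity gives \eqref{eq:c1}.

In the same way, $I(M;A_j)\le I(M;K_{j-1}S_{j-1})+\sum_tH(B_t)$. For any system $F$,
\[
H(M|F)=H(Z^{t_{j-1}}|F)+\sum_tH(Z_t|Z^{t-1}F)+H(M|Z^{t_j}F).
\]
No term decreases when $F=A_j$ is replaced by $F=K_jS_j$. Hence
\[
I(M;K_jS_j)\le I(M;A_j)-\sum_t(e'_t-e_t),
\]
and summing over frames gives \eqref{eq:c2}.

Lastly, $\sum_t(e_t''-e_t')=I(Z^{t_j};S_j|Z^{t_{j-1}}K_j)\le q$, since $S_j$ is the only quantum system in this expression. The last frame contributes zero, and there are at most $N/d$ other frames. This gives \eqref{eq:c3}.
\end{IEEEproof}

Since $e_t\le H(Z_t|X_{1t}B_t)$, the bounds \eqref{eq:c1} and \eqref{eq:c2} imply
\begin{equation}\label{eq:cut}
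R'\le\min\{H(B),H(ZB|X_1)\}\quad\text{at }\bar p,
\end{equation}
and so $C(Q)\le C$ for all $Q$.

Now condition on $T=t$ and $Z^{t-1}=z^{t-1}$, which fixes the Relay's input $x_1$ and the frame $j$. If the Relay is deaf, then $Z_t$ is constant and contributes nothing to $e$, $e'$ or $e''$. If it listens, then $Z_t=X_t$, and the conditional state of $X_tA_j$ has the form \eqref{eq:side}. Here $B=B_t$, $\psi_x=\psi_{x,x_1}$, and $E$ is the rest of $A_j$. In both proofs below we put $V=(X_T,X_{1T})$ when the Relay is deaf. The resulting distribution is admissible and has marginal $\bar p$.

\medskip
\textbf{Converse for Theorem~\ref{thm:cost}}. When the Relay listens, put $V=(T,Z^{T-1},K_j)$, where $j$ is the frame containing $T$. Then $H(X|V)=e''$. In the state $\theta$, the system $B$ is a fresh copy of $\psi_{X,X_1}$. Lemma~\ref{lem:fresh}, averaged over $(t,z^{t-1})$ using the concavity of $\omega$, gives
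\[
H(X|VB)\ge e'-\omega(e'-e).
\]
Combining this with \eqref{eq:id0}, \eqref{eq:c3} and \eqref{eq:c1}, we obtain
\begin{equation}\label{eq:near}
H(B|V)\le q/d+\omega(e'-e),\qquad H(X|VB)\ge R'-H(B|X_1)-\omega(e'-e).
\end{equation}

Suppose that $C(Q)=C$, and take codes with $R'\to C$ and $\limsup q/d\le Q$. Reduce the alphabet of $V$ as in Section~\ref{sec:prelim}, and pass to a subsequence along which the distributions converge to an admissible $p^*$. By \eqref{eq:cut}, the marginal of $p^*$ attains the maximum in \eqref{eq:C}.

We claim that $H(B)=C$ at $p^*$. If instead $H(B)>C$, mix in a small amount of a distribution with $H(ZB|X_1)>C$, which exists by \eqref{eq:bottleneck}. By continuity of $H(B)$ and concavity of $H(ZB|X_1)$, both terms in \eqref{eq:C} would then exceed $C$, a contradiction.

It now follows from \eqref{eq:c2} that $e'-e\to0$. In the limit, \eqref{eq:near} reads $H(B|V)\le Q$ and $H(X|VB)\ge C-H(B|X_1)=I(X_1;B)$. Thus $p^*$ is feasible in \eqref{eq:Qstar} and $Q\ge Q^*$. Taking $Q=\log\dim B$ shows in particular that the feasible set is not empty. \hfill$\blacksquare$

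\medskip
\textbf{Converse for Theorem~\ref{thm:zero}}. When the Relay listens, put $V=(T,Z^{T-1},W)$, where $W$ is the variable \eqref{eq:NS} for the conditional state of $X_tA_j$. The record $K_j$ is the outcome of a measurement on $A_j=EB$. Averaging the two parts of Lemma~\ref{lem:NS} over $(t,z^{t-1})$ gives
\[
e\le H(X|VB),\qquad e''\ge\Hm(X|VB).
\]
Lemma~\ref{lem:three} then yields
\begin{align*}
R'&\le H(B|X_1)+H(X|VB),\\
R'&\le H(B)+e-e''+q/d\ \le\ H(B)+H(X|VB)-\Hm(X|VB)+q/d .
\end{align*}
By \eqref{eq:id1} and \eqref{eq:id2}, these are the two terms of \eqref{eq:zero} with $q/d$ in place of $Q$. Letting $\epsilon,\delta\to0$ in Definition~\ref{def:code} completes the proof. \hfill$\blacksquare$

\section{Discussion}\label{sec:disc}

For the channels \eqref{eq:channel}, a joint measurement on two blocks is not needed, since our decoder acts on one block at a time. What cannot be avoided in general is quantum storage for the duration of the Relay's delay. Theorem~\ref{thm:cost} gives the exact amount under condition \eqref{eq:bottleneck}, and Theorem~\ref{thm:zero} gives the exact rate that remains without it for a binary Source.

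We have not determined $C(Q)$ for $0<Q<Q^*$. For a binary Source it lies between the time-sharing line joining the two endpoints and the bound \eqref{eq:zero}. The measuring mode achieves the rate in \eqref{eq:zero} at $Q=0$ for every Source alphabet, but a matching converse by our method would need a version of Lemma~\ref{lem:NS} for more than two states. Our proofs of Lemmas~\ref{lem:fresh} and~\ref{lem:NS} use the purity of $B$, so mixed outputs also remain open.

\begin{thebibliography}{99}
\bibitem{CE79} T. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{EA82} A. El Gamal and M. Aref, ``The capacity of the semideterministic relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, 1982.
\bibitem{SWV12} I. Savov, M. M. Wilde, and M. Vu, ``Partial decode-forward for quantum relay channels,'' arXiv:1201.0011.
\bibitem{DGHW18} D. Ding, H. Gharibyan, P. Hayden, and M. Walter, ``A quantum multiparty packing lemma and the relay channel,'' arXiv:1809.10149.
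\bibitem{P24} U. Pereg, ``Quantum relay channels,'' arXiv:2411.16263.
\bibitem{BWW08} M. A. Ballester, S. Wehner, and A. Winter, ``State discrimination with post-measurement information,'' arXiv:quant-ph/0608014.
\bibitem{BHJW01} H. Barnum, P. Hayden, R. Jozsa, and A. Winter, ``On the reversible extraction of classical information from a quantum source,'' \emph{Proc. R. Soc. Lond. A}, vol. 457, 2001.
\bibitem{HJW02} P. Hayden, R. Jozsa, and A. Winter, ``Trading quantum for classical resources in quantum data compression,'' arXiv:quant-ph/0204038.
\bibitem{YHD11} J. Yard, P. Hayden, and I. Devetak, ``Quantum broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{HR18} C. Hirche and D. Reeb, ``Bounds on information combining with quantum side information,'' arXiv:1706.09752.
\bibitem{JRSWW18} M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter, ``Universal recovery maps and approximate sufficiency of quantum relative entropy,'' arXiv:1509.07127.
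\bibitem{NS09} M. Nussbaum and A. Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol. 37, 2009.
\bibitem{W17} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed. Cambridge University Press, 2017.
\bibitem{L95} L. B. Levitin, ``Optimal quantum measurements for two pure and mixed states,'' in \emph{Quantum Communications and Measurement}. Plenum, 1995.
\bibitem{HN03} M. Hayashi and H. Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{W16} A. Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol. 347, 2016.
\bibitem{KOP15} R. Kolte, A. \"Ozg\"ur, and H. Permuter, ``Cooperative binning for semideterministic channels,'' arXiv:1508.05149.
\bibitem{B97} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
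\bibitem{P86} D. Petz, ``Quasi-entropies for finite quantum systems,'' \emph{Rep. Math. Phys.}, vol. 23, 1986.
\bibitem{P73} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:NS}}\label{app:NS}

Both parts reduce to one determinant inequality, used with opposite signs of $\mu$.

\begin{lemma}\label{lem:det}
Let $\alpha=\sum_i\alpha_i\proj{\mathsf a_i}$ and $\beta=\sum_j\beta_j\proj{\mathsf b_j}$ be positive semi-definite, and let $\mu$ be real with $\mu\|\alpha\|\|\beta\|>-1$. Then
\[
\ln\det(I+\mu\alpha\beta)\ge\sum_{i,j}o_{ij}\ln(1+\mu\alpha_i\beta_j).
\]
\end{lemma}

\begin{IEEEproof}
For $\mu\le0$, the left side is $-\sum_{k\ge1}|\mu|^k\Tr[(\alpha\beta)^k]/k$ and the right side is $-\sum_{k\ge1}|\mu|^k\Tr[\alpha^k\beta^k]/k$. The Lieb--Thirring inequality $\Tr[(\alpha\beta)^k]\le\Tr[\alpha^k\beta^k]$ \cite{B97} compares them term by term.

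For $\mu>0$ we may take $\mu=1$ and, by continuity, $\alpha>0$. We use the compression argument behind Petz's monotonicity theorem \cite{P86}. The map $\mathcal S(Y)=\alpha^{-1}Y+Y\beta$ is positive definite for the Hilbert--Schmidt inner product. Its eigenvectors are $\ket{\mathsf a_i}\!\langle\mathsf b_j|$, so
\[
\langle I,(\ln\mathcal S)(I)\rangle=\sum_{i,j}o_{ij}\ln(\alpha_i^{-1}+\beta_j).
\]
Write $\alpha^{-1}+\beta=\sum_k\lambda_k\Pi_k$ with orthogonal rank-one projectors $\Pi_k$. These are orthonormal, they sum to $I$, and $\langle\Pi_l,\mathcal S(\Pi_k)\rangle=\delta_{kl}\lambda_k$. The logarithm is operator concave, so the compression of $\ln\mathcal S$ to the span of the $\Pi_k$ is at most the logarithm of the compression of $\mathcal S$ \cite{B97}. Therefore
\[
\langle I,(\ln\mathcal S)(I)\rangle\le\sum_k\ln\lambda_k=\ln\det(\alpha^{-1}+\beta).
\]
Adding $\sum_{i,j}o_{ij}\ln\alpha_i=\ln\det\alpha$ to both sides gives the claim.
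\end{IEEEproof}

Choose phases so that $c=\langle\psi_0|\psi_1\rangle\in[0,1]$, and put $L=\sqrt{\rho_0}\sqrt{\rho_1}$. Let $\Xi_x=\sqrt{\rho_x}\otimes\ket{\psi_x}$, a map from $E$ to $EB$. Then
\[
\Xi_x\Xi_x^\dagger=\rho_x\otimes\psi_x,\qquad\Xi_x^\dagger\Xi_x=\rho_x,\qquad\Xi_0^\dagger\Xi_1=cL .
\]

\medskip
\textbf{Part (a)}. The states of $XEB$ and of $EB$ have the same nonzero eigenvalues as, respectively,
\[
\Gamma_0=\begin{pmatrix}\rho_0&0\\0&\rho_1\end{pmatrix}\qquad\text{and}\qquad
\Gamma=\begin{pmatrix}\rho_0&cL\\cL^\dagger&\rho_1\end{pmatrix}.
\]
These matrices have equal size and equal trace. Integrating $\log(u+\lambda)$ for each eigenvalue $\lambda$, and then taking a Schur complement, we find
\begin{align}
H(X|EB)&=\Tr[\Gamma\log\Gamma]-\Tr[\Gamma_0\log\Gamma_0]
=-\int_0^\infty\log\frac{\det(u+\Gamma)}{\det(u+\Gamma_0)}\,du\nonumber\\
&=-\int_0^\infty\log\det\Big(I-c^2\,\frac{\rho_0}{u+\rho_0}\,\frac{\rho_1}{u+\rho_1}\Big)\,du.\label{eq:entint}
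\end{align}
By Lemma~\ref{lem:det} with $\mu=-c^2$, this is at most
\[
\sum_{i,j}o_{ij}\Big[-\int_0^\infty\log\Big(1-c^2\,\frac{a_i}{u+a_i}\,\frac{b_j}{u+b_j}\Big)\,du\Big].
\]
By the case $\dim E=1$ of \eqref{eq:entint} and a rescaling of $u$, the bracket equals $(a_i+b_j)\,H(X|B,W=(i,j))$. The sum is therefore $H(X|WB)$.

\medskip
\textbf{Part (b)}. Put $\Phi_c(a,b)=(a+b)\,\phi\big(2c\sqrt{ab}/(a+b)\big)$, with $\Phi_c(0,0)=0$. Let $p_k=\Pr\{X=0,K=k\}$ and $q_k=\Pr\{X=1,K=k\}$. By \eqref{eq:binary}, we must prove
\begin{equation}\label{eq:goal}
\sum_k\Phi_1(p_k,q_k)\ge\sum_{i,j}o_{ij}\Phi_c(a_i,b_j).
\end{equation}

\emph{Step 1: an integral formula.} With $w=\sqrt{1-r^2}$, elementary integration gives
\begin{equation}\label{eq:phiprime}
(\ln2)\,\phi'(r)=\frac rw\operatorname{artanh}w
=\int_0^1\frac{r\,d\eta}{\sqrt{\eta^2+(1-\eta^2)r^2}}
=\int_0^\infty\frac{r\,dy}{1+r\cosh y}.
\end{equation}
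Integrating the first integral formula in $r$, starting from $\phi(0)=0$, shows that
\[
(\ln2)\,\Phi_c(a,b)=\int_0^1\frac{\sqrt{\eta^2(a+b)^2+4(1-\eta^2)c^2ab}-\eta(a+b)}{1-\eta^2}\,d\eta .
\]
On both sides of \eqref{eq:goal}, the linear terms in the numerators sum to $\eta$. It is thus enough to prove, for each $\eta\in(0,1)$ and $\tau=\sqrt{1-\eta^2}$, that
\begin{equation}\label{eq:goal2}
\sum_k\sqrt{\eta^2(p_k+q_k)^2+4\tau^2p_kq_k}\ \ge\ \sum_{i,j}o_{ij}\sqrt{\eta^2(a_i+b_j)^2+4\tau^2c^2a_ib_j}.
\end{equation}

\emph{Step 2: removing the measurement.} Define the block rows $\Xi_\pm=\big(\sqrt{1\pm\tau}\,\Xi_0,\ \sqrt{1\mp\tau}\,\Xi_1\big)$ and the positive operators $\Omega_\pm=\Xi_\pm\Xi_\pm^\dagger$. If $\Lambda_k$ is the POVM element of outcome $k$, then
\[
\Tr[\Lambda_k\Omega_+]\,\Tr[\Lambda_k\Omega_-]=(p_k+q_k)^2-\tau^2(p_k-q_k)^2=\eta^2(p_k+q_k)^2+4\tau^2p_kq_k .
\]
Fidelity does not decrease under measurement, so the left side of \eqref{eq:goal2} is at least
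\[
\big\|\sqrt{\Omega_+}\sqrt{\Omega_-}\big\|_1=\|\Xi_+^\dagger\Xi_-\|_1=\|\Sigma(1)\|_1,
\qquad
\Sigma(\nu)\equiv\begin{pmatrix}\eta\rho_0&(\nu+\tau)cL\\(\nu-\tau)cL^\dagger&\eta\rho_1\end{pmatrix}.
\]

\emph{Step 3: making the matrix triangular.} With $J=\operatorname{diag}(I,-I)$ we have $J\Sigma(\nu)^\dagger J=\Sigma(-\nu)$. The function $\nu\mapsto\|\Sigma(\nu)\|_1$ is therefore even as well as convex, so it is nondecreasing for $\nu\ge0$. Hence
\[
\|\Sigma(1)\|_1\ge\|\Sigma(\tau)\|_1=\eta\|\Theta\|_1,
\qquad
\Theta\equiv\begin{pmatrix}\rho_0&\gamma L\\0&\rho_1\end{pmatrix},\qquad\gamma\equiv\frac{2\tau c}{\eta}.
\]

\emph{Step 4: the trace norm as an integral of determinants.} Since $\int_0^\infty\ln(1+\lambda^2/u^2)\,du=\pi\lambda$ for $\lambda\ge0$,
\begin{equation}\label{eq:norm}
\|\Theta\|_1=\frac1\pi\int_0^\infty\ln\det\big(I+u^{-2}\Theta\Theta^\dagger\big)\,du .
\end{equation}
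The lower right block of $u^2+\Theta\Theta^\dagger$ is $u^2+\rho_1^2$, and its Schur complement is $u^2+\rho_0^2+\gamma^2u^2L(u^2+\rho_1^2)^{-1}L^\dagger$. It follows that
\[
\det\big(I+u^{-2}\Theta\Theta^\dagger\big)=
\det\Big(I+\frac{\rho_0^2}{u^2}\Big)\det\Big(I+\frac{\rho_1^2}{u^2}\Big)
\det\Big(I+\gamma^2u^2\,\frac{\rho_0}{u^2+\rho_0^2}\,\frac{\rho_1}{u^2+\rho_1^2}\Big).
\]
The same factorization holds for the $2\times2$ matrices
\[
\Theta_{ij}=\begin{pmatrix}a_i&\gamma\sqrt{a_ib_j}\\0&b_j\end{pmatrix}.
\]
Use the double stochasticity of $(o_{ij})$ on the first two factors, and Lemma~\ref{lem:det} with $\mu=\gamma^2u^2$ on the third. This gives
\[
\ln\det\big(I+u^{-2}\Theta\Theta^\dagger\big)\ge\sum_{i,j}o_{ij}\ln\det\big(I+u^{-2}\Theta_{ij}\Theta_{ij}^\dagger\big),
\]
and so $\|\Theta\|_1\ge\sum_{i,j}o_{ij}\|\Theta_{ij}\|_1$ by \eqref{eq:norm}. Finally,
\[
\|\Theta_{ij}\|_1^2=\Tr[\Theta_{ij}\Theta_{ij}^\dagger]+2|\det\Theta_{ij}|=(a_i+b_j)^2+\gamma^2a_ib_j .
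\]
Thus $\eta\sum_{i,j}o_{ij}\|\Theta_{ij}\|_1$ is the right side of \eqref{eq:goal2}. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:binary}}

\textbf{Two concavity properties}. The last formula in \eqref{eq:phiprime} shows that $\phi'(r)$ increases and that $\phi'(r)/r$ decreases. The function $(1+e^{t+\ln\cosh y})^{-1}$ is jointly log-concave in $(t,y)$. Marginals of log-concave functions are log-concave \cite{P73}, so $\ln\phi'(e^t)$ is concave in $t$. For each $\lambda\in(0,1)$, the ratio $\kappa_\lambda(r)=\phi'(\lambda r)/\phi'(r)$ is therefore nondecreasing in $r$ and lies in $(0,1]$.

For $\lambda\in\{s,c\}$, define $G_\lambda$ on $[0,\phi(\lambda)]$ by $G_\lambda(\phi(\lambda r))=g(r)$. Its slope is
\[
\frac{g'(r)}{\lambda\phi'(\lambda r)}=\frac{1-s\,\kappa_s(r)}{\lambda\,\kappa_\lambda(r)},
\]
which is positive and nonincreasing. Thus $G_s$ and $G_c$ are increasing and concave. Measuring cannot lower conditional entropy, so \eqref{eq:binary} gives $g(r)\le\phi(cr)$. Since $G_c(0)=0$, the slope of $G_c$ is at most one.

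\medskip
\textbf{Evaluating the formulas}. Put $r_v=2\sqrt{p(0|v)p(1|v)}$. By \eqref{eq:binary} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
H(X|VB)=\EE\,g(r_V)\le\min\big\{G_s\big(H(B|V)\big),\ G_c\big(\Hm(X|VB)\big)\big\}.
\end{equation}
Also $H(B|X_1)\le\chi$ and $H(B)\le\chi+R_0$. All these bounds are attained together, with $r_v$ equal to any prescribed $r\in[0,1]$. To see this, let $X_1$ achieve the capacity of the link, let $X$ be an independent uniform bit, and let $V$ consist of $X_1$ and the output of a binary symmetric channel with input $X$.

If $R_0<1-\chi$, then \eqref{eq:bottleneck} holds. The constraint $H(B)=\chi+R_0$ in \eqref{eq:Qstar} implies $I(X_1;B)\ge R_0$, so \eqref{eq:jensen} gives $G_s(Q^*)\ge R_0$. The distribution above with $g(r)=R_0$ attains equality. This proves statement 1.

By \eqref{eq:id1}, \eqref{eq:id2} and \eqref{eq:jensen}, Theorem~\ref{thm:zero} gives
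\[
C(0)=\chi+\max_{0\le a\le\phi(c)}\big[G_c(a)+\min\{0,R_0-a\}\big].
\]
The slope of $G_c$ lies in $[0,1]$, so the maximum is attained at $a=\min\{R_0,\phi(c)\}$. This proves statement 2.

For statement 3, let $R_0=1-\chi=g(1)$, which is at most $\phi(c)$, and let $\phi(cr)=R_0$. Since $\phi'$ increases,
\[
g(r)=\int_s^1r\,\phi'(\lambda r)\,d\lambda\le r\,g(1).
\]
Since $\phi'(r)/r$ decreases, $\phi(cr)\ge r^2\phi(c)$. Hence
\[
\frac{C(0)-\chi}{C-\chi}=\frac{g(r)}{g(1)}\le r\le\sqrt{\frac{1-\chi}{\phi(c)}} .
\]
As $c\to0$, we have $1-\chi=O(c^2)$ and $\phi(c)\sim\tfrac12c^2\log(1/c)$, so the ratio tends to zero. \hfill$\blacksquare$

\end{document}
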